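# The Horizon Exponent of Markov Games with Linear Values: Adaptive Queries Save a Square Root and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Large two-player games are often solved by fitting a linear model to their value function. We ask how many simulator queries this takes when the only assumption is that the minimax action-value function is linear in $d$ known features. For discounted zero-sum Markov games with effective horizon $H$, the answer for each fixed $d$ is $H^{d/4\pm O(1)}$, and with noiseless feedback the exponent lies between $(d-2)/4$ and $d/4$. The lower bound holds even if 1) the planner is fully *adaptive*, 2) the dynamics are *deterministic and known*, and 3) rewards are observed *exactly*. The exponent stays at least $d/4-\sqrt d$ when each player has only $2d$ actions. The upper bound holds for every feature map. Non-adaptive planners need order $H^{(d-1)/2}$ queries, so adaptivity saves essentially a square root.

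## 1 Introduction

Self-play, robust control and adversarial planning all call for solving a zero-sum game whose state space is too large to enumerate. The usual remedy is to describe the value function with a few parameters and to estimate them from simulated transitions. One would like the cost to be governed by the number of parameters, with a mild dependence on how far ahead the players look.

**Linear function approximation.** We consider the most basic model of this kind. The minimax action-value function satisfies $Q^\star(s,a,b)=\phi(s,a,b)^\top\theta^\star$, where $\phi$ is known and $\theta^\star\in\mathbb R^d$ is not. Rewards and transitions need not be linear, and the linear class need not be closed under Bellman updates.

**The role of the horizon.** Already with one player, this model can require $2^{\Omega(\min\{d,H\})}$ queries (Weisz et al., 2021a). That bound stops growing once $H$ exceeds $d$, so it says little about a game with a few dozen features and a very long horizon. It leaves room for a planner that pays a price depending on $d$ alone, times a fixed polynomial in $H$.

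Such a guarantee is impossible when the queries are fixed in advance: order $H^{(d-1)/2}$ of them are then necessary (Zanette, 2021). An adaptive planner, however, solves those instances with $d+1$ queries. For adaptive planners in games, the exponent of $H$ could be anywhere between a constant and about $d/2$.

> **How must the number of adaptive queries grow with the horizon in a game with a linear minimax value function?**

**Learning process and assumptions.** The planner knows the features and may query any state and pair of actions, in any adaptive order. We study two kinds of feedback:

- *Exact feedback*: a query returns the mean reward and the transition law.
- *Sampled feedback*: a query returns one random reward and one successor state.

### 1.1 Contributions

We determine the exponent up to an additive constant.

1. There are games with known deterministic dynamics on which every adaptive planner needs about $(H/2)^{(d-2)/4}$ exact queries. In particular, no bound of the form $f(d)\,\mathrm{poly}(H)$ is possible.
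2. With at most $2d$ actions per player, order $H^{d/4-\sqrt d}$ queries are still necessary.
3. For every feature map in a fixed dimension $d$, $H^{d/4+o(1)}\log(2/\epsilon)$ exact queries suffice for an $\epsilon$-optimal policy.
4. With sampled feedback, the complexity is $H^{d/4\pm O(1)}/\epsilon^2$ up to logarithms.

The *technical* contributions are the following.

1. We show that two players can hide the parameter from a query unless the query is aligned with a *pair* of candidate parameters. Counting pairs is what halves the exponent.
2. We prove a converse for arbitrary norms. Any finite set of candidates either has a sizeable tight cluster, or admits one linear functional that eliminates about an $H^{-d/4}$ fraction of it, whatever the feedback.

### 1.2 Literature

Linear value functions for Markov games were studied by Lagoudakis and Parr (2002). Polynomial guarantees are known for tabular games (Zhang et al., 2020), for linear rewards and transitions (Xie et al., 2020; see also arXiv:2612.45316), and under Bellman completeness and related conditions (Jin et al., 2022; Huang et al., 2022).

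Under linearity of the optimal values alone, exponential lower bounds for MDPs are due to Weisz et al. (2021a), Wang et al. (2021) and, with few actions, Weisz et al. (2022). None of them forces the exponent of $H$ to grow with $d$. The positive result of Weisz et al. (2021b) has an exponent that grows with the number of actions. Johnson et al. (2024) prove lower bounds for planners with few rounds of adaptivity.

Our proofs use several earlier ideas.

- Zanette (2021) hides a signed parameter by making the successor feature a rescaled projection of the current one. Johnson et al. (2024) extend the erasure to subspaces.
- Weisz et al. (2021a) index actions by candidate parameters.
- Interpolating by a max-min of functions that are correct on pairs is the classical lattice argument behind the Stone–Weierstrass theorem.
- Lemma 3 combines Dudley's (1974) parametrization of a convex surface with the trade-off between the volumes of a cap and its dual, as used by Arya et al. (2012, 2023).

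## 2 Preliminaries

A discounted zero-sum Markov game has a measurable state space and finite action sets $A_s$ and $B_s$ at each state $s$. The maximizer and the minimizer move simultaneously. A triple $z=(s,a,b)$ yields a reward in $[-1,1]$ with mean $r(z)$ and a successor drawn from $P(\cdot\mid z)$. The discount factor is $\gamma\in(0,1)$, and we write
$$\eta=1-\gamma,\qquad H=1/\eta .$$

Let $\operatorname{val}(M)$ be the value of a matrix game $M$ in mixed strategies. Changing each entry by at most $t$ changes the value by at most $t$. The minimax action-value function is the unique bounded solution of Shapley's (1953) equation
$$Q^\star(z)=r(z)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid z)}V^\star(s'),\qquad V^\star(s)=\operatorname{val}\big(Q^\star(s,\cdot,\cdot)\big).$$
For a policy $\pi$ of the maximizer, $V^\pi(s)$ is its expected return against a best response.

We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for its unit ball. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript $d$ allows dependence on the dimension.

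## 3 Planning with a Simulator

> **Protocol 1.**
> 1. *(Input)* The planner receives the states, the actions, $\phi$, $\gamma$, a start state $s^\circ$ and a budget $n$.
> 2. *(Query selection)* It chooses a triple $z$, using all earlier feedback and its own randomness.
> 3. *(Data collection)* It receives exact or sampled feedback at $z$. Steps 2 and 3 are repeated at most $n$ times.
> 4. *(Output)* It returns a policy $\pi$ for the maximizer.

**Evaluation criterion.** A planner is *$(\epsilon,\delta)$-correct* on a class of games if, on each of them,
$$\Pr\big(V^\star(s^\circ)-V^\pi(s^\circ)<\epsilon\big)\ge1-\delta .$$

**Batch and online algorithms.** A *batch* planner uses a set of triples fixed before any feedback arrives. An online learner that controls both players is a special case of Protocol 1, so our lower bounds also apply to it.

## 4 Intuition

This section is informal. Suppose the features fill the unit ball, and let $w$ and $w'$ be two candidates for $\theta^\star$. The right-hand side of Shapley's equation is a $\gamma$-Lipschitz function of the parameter. Both candidates can therefore satisfy the equation at a triple with feature $x$ only if
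$$|x^\top(w-w')|\le\gamma|w-w'| .$$
So a query is certain to eliminate one of them when $x$ lies in a small cap around the direction of $w-w'$. There are about $M=H^{d/2}$ such caps.

**Why games are hard.** In a game, these pairwise constraints are essentially the only ones. Let each player name a candidate, and let the payoff be a linear function that agrees with $x^\top\theta$ at the two named candidates. Either player secures the value $x^\top\theta^\star$ by naming $\theta^\star$, so the same game fits all candidates at once. Among $\sqrt M$ random candidates there are about $M$ pairs, hence about one pair per cap. A query then rules out only a handful of candidates.

**Why a square root suffices.** Suppose $N$ well-spread candidates remain. One query can always eliminate one of them. Moreover, some cap contains $N^2/M$ of the pairs. If these pairs are mostly disjoint, one query eliminates a fraction $N/M$ of the candidates. The larger of $1/N$ and $N/M$ is at least $M^{-1/2}$. A proof must also handle candidates that cluster at many scales, and feature sets whose caps have very different shapes.

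## 5 Lower Bounds

### 5.1 Realizability Assumption

**Assumption 1 ($Q^\star$ is linear).** The known map $\phi$ takes values in $\mathcal B\subset\mathbb R^d$, and $Q^\star(z)=\phi(z)^\top\theta^\star$ for all $z$ and some $\theta^\star\in\mathcal B$.

### 5.2 Adaptive Planning

**Theorem 1 (Adaptive lower bound).** Let $d\ge3$, $\gamma\in(0,1)$ and $0<\epsilon\le1/20$. There is a class of games satisfying Assumption 1, all with the same features and the same deterministic transitions, on which every $(\epsilon,1/4)$-correct planner needs at least
$$\frac{c\,(1-\gamma^2)^{-(d-2)/4}}{d\log(dH)}\ \ge\ \frac{c\,(H/2)^{(d-2)/4}}{d\log(dH)}$$
exact queries. With sampled feedback it needs $\epsilon^{-2}$ times this number.

The bound is exponential in $d$ for every fixed discount factor. It also keeps growing with $H$, unlike the bounds inherited from MDPs.

### 5.3 Lower Bound with Few Actions

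The games of Theorem 1 have many actions. Mixed strategies allow us to remove this feature at a lower-order cost in the exponent.

**Theorem 2 (Few actions).** Let $d\ge3$, $H\ge C_d$ and $0<\epsilon\le1/20$. There is a class as in Theorem 1, with at most $2d$ actions per player at every state, on which every $(\epsilon,1/4)$-correct planner needs at least $c_d\,H^{d/4-\sqrt d}$ exact queries. With sampled feedback it needs $\epsilon^{-2}$ times this number.

## 6 Quadratic Separation from Batch Planning

**Theorem 3 (Adaptive upper bound).** Let $\Gamma=2^{C(d+\sqrt{d\log H})}$ and $\epsilon,\delta\in(0,1)$. For every feature map there is a planner that, on every game satisfying Assumption 1, returns a policy with $V^\star(s)-V^\pi(s)<\epsilon$ at all states.

- With exact feedback, it always succeeds and uses at most $\Gamma\,H^{d/4}\log(2/\epsilon)$ queries.
- With sampled feedback, it succeeds with probability at least $1-\delta$ and uses at most $\Gamma\,H^{d/4+6}\,\epsilon^{-2}\log\frac2{\epsilon\delta}$ queries.

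These bounds do not depend on the numbers of states and actions. For fixed $d$ we have $\Gamma=H^{o(1)}$, and in general $\Gamma\le2^{O(d)}H$.

**Corollary 1 (The value of adaptivity).** Fix $d\ge5$ and $\epsilon\le\min\{1/20,1/\sqrt d\}$, and let $H\to\infty$. With exact feedback, the worst-case number of queries needed for $(\epsilon,1/4)$-correctness satisfies
$$n_{\rm batch}=\Theta_d\big(H^{(d-1)/2}\big),\qquad H^{-1/4-o(1)}\le\frac{n_{\rm adaptive}}{\sqrt{n_{\rm batch}}}\le H^{1/4+o(1)} .$$

We prove Theorem 1 next. The other proofs are in the appendices.

## 7 Proof of Theorem 1

We first give a reduction shared by both lower bounds, and then construct the candidates and the matrix games.

### 7.1 Setup: States, Transitions and Rewards

If $Y$ is a matrix whose entries are vectors, let $Y[\theta]$ be the real matrix of their inner products with $\theta$.

**Lemma 1 (Reduction).** Let $0<\epsilon\le1/20$ and $X\subseteq\mathcal B$. Assign to each $x\in X$ a finite matrix $Y_x$ with entries in $X$ and a number $r_0(x)\in[-10\epsilon,10\epsilon]$. Let $x_1,\dots,x_m\in X$, and let $\theta$ be random with $|\theta|\le5\epsilon$. Suppose that

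- (a) for every $x\in X$, $\ \Pr\big(x^\top\theta\ne r_0(x)+\gamma\operatorname{val}Y_x[\theta]\big)\le p$;
- (b) for every $\bar x\in\operatorname{conv}\{x_i\}$, $\ \Pr\big(\max_ix_i^\top\theta-\bar x^\top\theta\ge\epsilon\big)\ge1/2$.

Then there is a class of games satisfying Assumption 1, with common features and common deterministic transitions, on which $(\epsilon,1/4)$-correctness needs $1/(4p)$ exact queries or $c/(p\epsilon^2)$ sampled queries.

*Proof.* **The games.** At $s^\circ$ the minimizer has one action, and the maximizer has $m$ actions with features $x_1,\dots,x_m$. For each $x\in X$ there is a state $s_x$ whose matrix of features is $Y_x$. Every triple with feature $x$ leads to $s_x$. We keep only the countably many states reachable from $s^\circ$.

In the game $G_\theta$, a triple with feature $x$ has a $\pm1$ reward with mean
$$r_\theta(x)=x^\top\theta-\gamma\operatorname{val}Y_x[\theta]\in[-10\epsilon,10\epsilon].$$
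The function $\phi^\top\theta$ solves Shapley's equation by construction, so Assumption 1 holds.

**The null run.** Run the planner with its budget $n$ on the same transitions, but with mean rewards $r_0$. Its queries and output are independent of $\theta$. If the output has mean feature $\bar x$ at $s^\circ$, then $V^\pi(s^\circ)\le\bar x^\top\theta$ in $G_\theta$, because the minimizer can play optimally from the second step on. By (b), this output succeeds on $G_\theta$ with probability at most $1/2$.

**Exact feedback.** Use the same internal randomness in the null run and in the run on $G_\theta$. By (a), the runs differ with probability at most $np$. Hence $3/4\le1/2+np$.

**Sampled feedback.** The KL divergence between $\pm1$ variables with means $r_0$ and $r_\theta$ is at most $(r_0-r_\theta)^2/(1-r_\theta^2)\le534\epsilon^2$, and it vanishes when the means agree. By the chain rule and (a), the divergence of the null run from the run on $G_\theta$, averaged over $\theta$, is at most $534np\epsilon^2$. The inequalities of Pinsker and Jensen give $3/4\le1/2+\sqrt{267np\epsilon^2}$. ∎

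### 7.2 Setup: The Candidates

Put
$$\beta=1-\gamma^2,\qquad N=\big\lceil\tfrac14\beta^{-(d-2)/4}\big\rceil,\qquad k=\big\lceil d\log_2(3d/\sqrt\beta)\big\rceil+1 .$$
Given unit vectors $w_1,\dots,w_N$, let $P_{ij}$ be the orthogonal projection onto $\operatorname{span}\{w_i,w_j\}$. Say that $x$ *exposes* a pair $i\ne j$ if $|P_{ij}x|>\gamma$.

**Lemma 2 (Few exposed pairs).** The vectors can be chosen so that no $x\in\mathcal B$ exposes $k$ disjoint pairs.

*Proof.* There is nothing to prove if $N=1$. Otherwise $N\le\frac12\beta^{-(d-2)/4}$. Draw the $w_i$ independently and uniformly from the sphere. Fix a $(\sqrt\beta/d)$-net of the sphere with at most $(3d/\sqrt\beta)^d$ points.

If $x$ exposes a pair, then $x/|x|$ is within $\sqrt\beta$ of the corresponding plane. The net point nearest to $x/|x|$ is then within $(1+1/d)\sqrt\beta$ of that plane.

The squared distance from a fixed unit vector to a uniformly random plane has distribution function $t^{(d-2)/2}$ on $[0,1]$. For a given net point and pair, the event above thus has probability at most $e\beta^{(d-2)/2}$. Disjoint pairs give independent planes, so the probability of failure is at most
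$$(3d/\sqrt\beta)^d\Big(\tfrac{N^2}2\,e\,\beta^{(d-2)/2}\Big)^k\le(3d/\sqrt\beta)^d\,2^{-k}<1.\qquad∎$$

### 7.3 Proof of Theorem 1

Fix the vectors of Lemma 2. Take $X=\mathcal B$ and $r_0=0$, and let $\theta$ be uniform on the $2N$ vectors $\pm\epsilon w_i$.

**The matrices.** For $x\in\mathcal B$, choose a maximal family of disjoint exposed pairs, and let $I(x)$ consist of the indices that it does not use. No pair inside $I(x)$ is exposed. If $|I(x)|\ge2$, set
$$Y_x(i,j)=P_{ij}x/\gamma,\qquad i,j\in I(x).$$
The off-diagonal entries lie in $\mathcal B$. So do the diagonal ones, since $|P_{ii}x|\le|P_{ij}x|$. If $|I(x)|<2$, replace $I(x)$ by the empty set and let $Y_x$ be the single entry $0$. In both cases at most $2k$ indices lie outside $I(x)$.

**Condition (a).** Suppose $\theta=\pm\epsilon w_i$ with $i\in I(x)$. Then $P_{ij}\theta=\theta$ for all $j$. Every entry in row $i$ and in column $i$ of $Y_x[\theta]$ therefore equals $x^\top\theta/\gamma$, and this number is the value. So (a) holds with $p=2k/N$.

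**Condition (b).** Let the start features be all the vectors $\pm w_j$. The best of them has value $\epsilon$. The sign of $\theta$ is symmetric, so $\bar x^\top\theta\le0$ with probability at least $1/2$.

Since $\eta\le\beta\le2\eta$, we have $k\le Cd\log(dH)$, and Lemma 1 gives the theorem. ∎

## 8 Discussion

When only the minimax values are linear, each additional feature multiplies the worst-case cost of solving a game by about $H^{1/4}$. For a batch planner the factor is $H^{1/2}$. Both rates come from the pairwise constraint of Section 4. A batch must be ready for every direction, whereas an adaptive planner can choose a direction shared by many surviving pairs.

Some gaps remain. With exact feedback we locate the exponent only within an interval of length $1/2$, and with few actions we lose a further $O(\sqrt d)$. The planner of Theorem 3 needs the whole feature map and unrestricted simulator access, and we make no claim about its running time. The lower bounds use simultaneous moves, so they do not extend to MDPs.

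## A Preliminaries

### A.1 Additional Notation

For the upper bound we may assume that the features span $\mathbb R^d$, since otherwise we restrict to their span. Then
$$\|u\|=\sup_z|\phi(z)^\top u|$$
is a norm, and $\|\theta^\star\|\le1$. Let $U$ be its unit ball, and let $K$ be the closed convex hull of the vectors $\pm\phi(z)$. Thus $\|u\|=\max_{x\in K}x^\top u$ and $K=U^\circ$, where $S^\circ=\{y:y^\top h\le1\text{ for all }h\in S\}$. In Lemma 4 and Appendix D, balls and nets refer to $\|\cdot\|$.

### A.2 Facts from Convex Geometry

**Fact 1 (Milman's ellipsoid; Pisier, 1989, Chapter 7).** Every symmetric convex body in $\mathbb R^d$ has an invertible linear image $U$ such that each of $U$ and $U^\circ$ is covered by $C^d$ translates of $\mathcal B$.

**Fact 2 (Bourgain and Milman, 1987).** Every convex body $S\subset\mathbb R^d$ with $0$ in its interior satisfies $\operatorname{vol}(S)\operatorname{vol}(S^\circ)\ge c^d\operatorname{vol}(\mathcal B)^2$.

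**Fact 3 (Bronshtein and Ivanov, 1975, applied in John's position).** For every symmetric convex body $K\subset\mathbb R^d$ and $t\in(0,1)$, some polytope with at most $C_d\,t^{-(d-1)/2}$ vertices contains $(1-t)K$ and is contained in $K$.

## B Existence of a Widely Shared Query

Say that $x\in K$ is *$\tau$-tight* for $u$ if $x^\top u\ge\|u\|-\tau$. The first lemma divides the differences $u$ into congruent cells and bounds how hard it is to guess a tight functional in each. The important point is that the *squares* of these costs have a small sum.

**Lemma 3 (Guessing a tight functional).** Let $0<\tau\le1$. There is a lattice $\mathcal L$ with a half-open fundamental parallelepiped $D$ that has the following property. Let $\mathcal I$ be the set of $\ell\in\mathcal L$ for which $\ell+(D-D)$ meets $U$. For each $\ell\in\mathcal I$ there are a distribution $\mu_\ell$ on $K$ and a number $m_\ell>0$ such that
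$$\mu_\ell\{x:x\text{ is }\tau\text{-tight for }u\}\ge1/m_\ell\quad\text{for all }u\in\ell+(D-D),$$
$$\sum_{\ell\in\mathcal I}m_\ell^2\le C^d\tau^{-d/2}.$$

*Proof.* The statement is invariant under a linear change of the parameters combined with the dual change of the features. We may therefore assume that $U$ is as in Fact 1. Take $\mathcal L=\sqrt{\tau/d}\,\mathbb Z^d$ and $D=[0,\sqrt{\tau/d})^d$. Then $D-D\subset\sqrt\tau\mathcal B$ and $\operatorname{vol}(D)\ge c^d\operatorname{vol}(\sqrt\tau\mathcal B)$.

Let $x_v\in K$ be the maximizer of $x^\top v$ of least Euclidean norm, and let $\Pi y$ be the Euclidean projection of $y$ onto $K$. Define
$$Z_\ell=\{y:|y-\Pi y-\ell|\le2\sqrt\tau\}.$$
Let $\mu_\ell$ be the equal mixture of two laws:

- the law of $x_v$, for $v$ uniform on $\ell+2\sqrt\tau\mathcal B$;
- the law of $\Pi y$, for $y$ uniform on $Z_\ell$.

We will see that $Z_\ell$ has positive and finite volume.

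Fix $u\in\ell+(D-D)$ and put
$$g(h)=\|u+h\|-x_u^\top(u+h)+\tfrac12|h|^2,\qquad S=\{h:g(h)\le\tau/2\}.$$
The function $g$ is convex, with $g(0)=0$ and $g(h)\ge|h|^2/2$. So $S$ is a convex body inside $\sqrt\tau\mathcal B$ with $0$ in its interior.

**The first law works when $S$ is large.** Let $h\in S$ and $v=u+h/2$. Then $|v-\ell|\le2\sqrt\tau$, and
$$x_v^\top u=2\|v\|-x_v^\top(u+h)\ge2x_u^\top v-\|u+h\|\ge\|u\|-g(h).$$
Hence $x_v$ is $\tau$-tight for $u$. The first law succeeds with probability at least
$$p_1=\frac{\operatorname{vol}(S)}{4^d\,\tau^{d/2}\operatorname{vol}(\mathcal B)}.$$

**The second law works when $S$ is small.** Let $\zeta\in\frac\tau2S^\circ$. We claim that $\zeta^\top h-g(h)\le\tau/2$ for all $h$. This is clear for $h\in S$. Otherwise $h=th_0$ with $t>1$ and $g(h_0)=\tau/2$, and convexity gives $g(h)\ge t\tau/2\ge\zeta^\top h$.

The function $f(v)=\|v\|+|v|^2/2$ has convex conjugate $f^*(y)=|y-\Pi y|^2/2$. Also $g(h)=f(u+h)-f(u)-(u+x_u)^\top h$. For $y=u+x_u+\zeta$ we obtain
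$$\big(\|u\|-(\Pi y)^\top u\big)+\tfrac12|y-\Pi y-u|^2=f(u)+f^*(y)-y^\top u=\sup_h\big(\zeta^\top h-g(h)\big)\le\tfrac\tau2 .$$
Both terms on the left are nonnegative. So $\Pi y$ is $\tau$-tight for $u$, and $y\in Z_\ell$. The second law succeeds with probability at least
$$p_2=\frac{(\tau/2)^d\operatorname{vol}(S^\circ)}{\operatorname{vol}(Z_\ell)}.$$

**Combining the two.** By Fact 2,
$$\frac{p_1+p_2}2\ge\sqrt{p_1p_2}\ge\Big(\frac{c^d\tau^{d/2}\operatorname{vol}(\mathcal B)}{\operatorname{vol}(Z_\ell)}\Big)^{1/2}=:\frac1{m_\ell}.$$

A Euclidean ball of radius $2\sqrt\tau$ contains at most $\operatorname{vol}(3\sqrt\tau\mathcal B)/\operatorname{vol}(D)\le C^d$ lattice points. Each $y$ thus lies in at most $C^d$ of the sets $Z_\ell$. For $\ell\in\mathcal I$ these sets lie in $K+U+3\mathcal B$, whose volume is at most $C^d\operatorname{vol}(\mathcal B)$ by Fact 1. Therefore $\sum_{\ell\in\mathcal I}\operatorname{vol}(Z_\ell)\le C^d\operatorname{vol}(\mathcal B)$, which gives the bound on $\sum m_\ell^2$. ∎

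For an integer $\lambda\ge2$ and a radius $R>0$, define
$$J=\lceil\log_\lambda(40H)\rceil,\qquad\rho_j=R\lambda^{-j},\qquad\alpha=\eta\rho_J/2.\tag{1}$$
Say that $x\in K$ *separates* an ordered pair $(w,w')$ if
$$x^\top(w-w')>\gamma\|w-w'\|+\alpha .$$

**Lemma 4 (A cluster or a shared query).** Let $W$ be a nonempty finite subset of a ball of radius $R$, and let
$$q=\frac{C^{-d}\,\lambda^{-2d}\,4^{-J}\,H^{-d/4}}{\log_2(2|W|)}.$$
At least one of the following holds:

1. Some ball of radius $\rho_J$ contains at least $q|W|$ points of $W$.
2. For some $x\in K$, every set that meets all pairs of $W$ separated by $x$ has at least $q|W|$ points.

*Proof.* Apply Lemma 3 with $\tau=\eta/(4\lambda)$. The *level-$j$ cells* are the sets $2\rho_j(\ell+D)$ for $\ell\in\mathcal L$. Each is a union of $\lambda^d$ cells of level $j+1$.

Suppose a set of $n$ points meets $N$ cells of some level and has at most $a$ points in each, with equality for some cell. We call $Na/n$ its *imbalance* at that level.

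**Rebalancing.** A set of imbalance $\Lambda$ has a subset of at least half its size and of imbalance at most $2\sqrt\Lambda$. To see this, call a cell heavy if it has at least $t=\sqrt{an/N}$ points. If the heavy cells hold at least half the points, keep those points, whose imbalance is at most $a/t=\sqrt\Lambda$. Otherwise keep the remaining points, whose imbalance is at most $2Nt/n=2\sqrt\Lambda$.

**Choosing a scale.** We construct sets $V_0,V_1,\ldots\subseteq W$ such that

- $V_j$ lies in a ball of radius $\rho_j$;
- $|V_j|\ge4^{-j}|W|/\log_2(2|W|)$;
- $V_j$ has imbalance at most $8\lambda^d$ at level $j$.

For $V_0$, group the occupied level-0 cells by the dyadic range of their counts, and keep the group with the most points. Its imbalance is at most 2.

Suppose $j<J$ and some ball of radius $\rho_{j+1}$ contains at least half of $V_j$. Those points have imbalance at most $16\lambda^{2d}$ at level $j+1$, and rebalancing them gives $V_{j+1}$.

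If the construction reaches $V_J$, the first alternative holds. Otherwise it stops at some $j<J$. Let $n$, $N$ and $a$ refer to $V_j$ at level $j$. Call an ordered pair in $V_j$ *far* if $\|w-w'\|>\rho_{j+1}$. Because the construction stopped, there are at least $n^2/2$ far pairs.

**Counting pairs.** The *offset* of a pair is the difference $\ell$ of the lattice indices of its two cells. The vector $u=(w-w')/(2\rho_j)$ lies in $U$ and in $\ell+(D-D)$, so $\ell\in\mathcal I$.

Let $e_\ell$ be the number of far pairs with offset $\ell$. The far pairs are distributed among $N^2$ ordered pairs of cells, and each pair of cells has a single offset. Merging counts can only increase their sum of squares, so Cauchy–Schwarz gives
$$\sum_\ell e_\ell^2\ge\frac{(n^2/2)^2}{N^2}.$$
Put $M=(\sum_\ell m_\ell^2)^{1/2}\le C^d(\lambda H)^{d/4}$. Some $\ell$ then has $e_\ell/m_\ell\ge n^2/(2NM)$. Averaging over $\mu_\ell$, some $x\in K$ is $\tau$-tight for the vectors $u$ of at least $n^2/(2NM)$ far pairs with this offset.

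Each such pair is separated by $x$, because
$$x^\top(w-w')-\gamma\|w-w'\|\ge\eta\|w-w'\|-2\rho_j\tau>\eta\rho_{j+1}/2\ge\alpha .$$
A point belongs to at most $2a$ pairs with offset $\ell$. A set that meets all these pairs therefore has size at least
$$\frac{n^2}{4NaM}\ge\frac n{32\lambda^dM}\ge q|W|.\qquad∎$$

## C Proof of Theorem 2

The candidates now lie on a quadratic surface. The maximizer's mixed strategy encodes a claim about the parameter, and the minimizer's actions penalize inconsistent claims.

### C.1 The Candidates

Let $k=\lfloor(d-1)/2\rfloor$ and $j=\lceil\sqrt k\rceil$. We work in dimension $2k+1$ and pad with a zero if $d$ is even.

**Lemma 5 (A nearly invertible product).** There is a symmetric bilinear map $\circ:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ with $|u\circ v|\le|u||v|$ such that, for every unit vector $a$, the map $v\mapsto a\circ v$ has at least $k-j+1$ singular values of size at least $c_d$.

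*Proof.* Fix a unit vector $a$. Every $k\times k$ matrix $M$ arises as $v\mapsto a\circ v$, by taking
$$u\circ v=(a^\top u)Mv+(a^\top v)Mu-(a^\top u)(a^\top v)Ma .$$
Matrices of rank at most $k-j$ form an algebraic set of codimension $j^2\ge k$. The products for which $v\mapsto a\circ v$ has such a rank thus have codimension at least $k$.

The vector $a$ ranges over a sphere of dimension $k-1$. The union of these exceptional sets is therefore semialgebraic of codimension at least one. Choose a product outside it and rescale. Compactness of the sphere gives the uniform bound $c_d$. ∎

For $|v|\le1$, put $w(v)=(v,v\circ v)\in\mathbb R^{2k}$, so that $|w(v)|\le\sqrt2$. Draw $v$ uniformly from $\{|v|\le1,\ |v_1|\ge1/2\}$.

### C.2 The Matrix Games

**Lemma 6 (Checking a claim).** Let $H\ge C_d$. For every unit vector $e\in\mathbb R^{2k}$ there is a matrix $F_e(w)$, with at most $2d$ rows and $2d$ columns, such that:

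- each entry is an affine function of $w\in\mathbb R^{2k}$ whose gradient and constant term both have norm at most $\gamma$;
- $\Pr\big(\operatorname{val}F_e(w(v))\ne e^\top w(v)\big)\le C_d\,\eta^{(k-j)/2}$.

*Proof.* **Construction.** Write $e=(e_1,e_2)$ with $e_1,e_2\in\mathbb R^k$. For $w\in\mathbb R^{2k}$, write $t=e^\top w$ and $w-te=(u,y)$. Put $L=\sqrt{6(k+2)}$ and $\kappa=1/(4L)$.

A *claim* is a vector $\xi=(\hat u,\hat t,\hat s)\in\mathbb R^{k+2}$ with $\|\xi\|_1\le L$. Its residual is
$$\Psi(\xi,w)=\begin{pmatrix}\kappa\sqrt\eta\,(\hat u-u)\\[2pt] \kappa\sqrt\eta\,\big(\hat u\circ u+\hat t\,(2e_1\circ u-e_2)+\hat s\,e_1\circ e_1-y\big)\\[2pt] \kappa\eta\,(\hat s-\hat t\,t)\end{pmatrix}\in\mathbb R^{2k+1}.$$
This is affine in each of $\xi$ and $w$ when the other is fixed.

The rows of $F_e$ are the $2(k+2)$ vertices $\xi$ of the set of claims. The columns are the $2(2k+1)$ pairs of a coordinate $i$ and a sign $\sigma$. The entry is
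$$(1-2\eta)t+2\eta\hat t+\sigma\Psi_i(\xi,w).$$

**Size of the entries.** For $i\le2k$, the function $\Psi_i$ depends on $w$ only through $w-te$. Its gradient is orthogonal to $e$ and has norm at most $\kappa\sqrt\eta(3L+1)\le\sqrt\eta$. The gradient of the entry thus has squared norm at most $(1-2\eta)^2+\eta\le\gamma^2$, provided $\eta\le1/3$.

For $i=2k+1$, the gradient has norm at most $1-2\eta+\eta/4\le\gamma$. Every constant term has absolute value at most $2\eta L+1/4$, which is at most $\gamma$ for $H\ge C_d$.

**The value.** Let $w=w(v)$. Mixed strategies of the maximizer realize exactly the claims, so
$$\operatorname{val}F_e(w)=t+\max_\xi\big(2\eta(\hat t-t)-\|\Psi(\xi,w)\|_\infty\big).$$
The vector $(u,t,t^2)$ is a claim, since its squared Euclidean norm is at most 6. Its residual is zero, because $v=u+te_1$ and $v\circ v=y+te_2$.

Write $\Delta=\hat t-t$ and $m=\|\Psi(\xi,w)\|_\infty$. The value equals $t$ as soon as
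$$2\eta|\Delta|\le m\quad\text{for every claim }\xi.\tag{2}$$

Subtracting the residual of $(u,t,t^2)$ shows that the middle block of $\Psi$ equals $\kappa\sqrt\eta\,((\hat u-u)\circ u+E)$, where
$$E=\Delta\,(2e_1\circ v-e_2-t\,e_1\circ e_1)+(\hat s-\hat t\,t)\,e_1\circ e_1 .$$
Since $|u|\le\sqrt2$, the three blocks give
$$|E|\le\frac{3\sqrt k\,m}{\kappa\sqrt\eta},\qquad|\hat s-\hat t\,t|\le\frac m{\kappa\eta}.\tag{3}$$

*Case $|e_1|\le\kappa/2$.* The vector multiplying $\Delta$ has norm at least $1-4|e_1|\ge1/2$. By (3),
$$2\eta|\Delta|\le\big(12\sqrt{k\eta}/\kappa+\kappa\big)m\le m$$
for $H\ge C_d$. So (2) holds for every $v$.

*Case $|e_1|>\kappa/2$.* Let $P$ project onto the orthogonal complement of $e_1\circ e_1$. Then $PE=\Delta\,P(2e_1\circ v-e_2)$. By (3), condition (2) holds unless
$$|P(2e_1\circ v-e_2)|<6\sqrt{k\eta}/\kappa.\tag{4}$$
Composing with $P$ changes a matrix by rank at most one. By Lemma 5, the map $v\mapsto P(2e_1\circ v)$ therefore has $k-j$ singular values of size at least $c_d$. So (4) confines $k-j$ orthonormal coordinates of $v$ to intervals of length $C_d\sqrt\eta$. The density of $v$ is at most $C_d$, and the claimed probability bound follows. ∎

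### C.3 Proof of Theorem 2

Apply Lemma 1 with
$$X=\{(x,x_0)/\sqrt2:\ x\in\mathbb R^{2k},\ |x|\le1,\ |x_0|\le1\},\qquad\theta=2\sqrt2\,\epsilon\,(w(v),1).$$
Then $|\theta|\le5\epsilon$. Identify the feature $(x,x_0)/\sqrt2$ with the affine function $w\mapsto x^\top w+x_0$. Its inner product with $\theta$ is $2\epsilon$ times the value of that function at $w(v)$.

Write $x=|x|e$ with $e$ a unit vector. Assign to this feature the number $r_0=2\epsilon x_0$ and the matrix $Y=(|x|/\gamma)F_e$. By Lemma 6, the entries of $Y$ are in $X$. Whenever $\operatorname{val}F_e(w(v))=e^\top w(v)$,
$$r_0+\gamma\operatorname{val}Y[\theta]=2\epsilon\big(x_0+x^\top w(v)\big).$$
Thus (a) holds with $p=C_dH^{-(k-j)/2}$.

Take as start features the two functions $w\mapsto\pm w_1$. Their values are $\pm2\epsilon v_1$. Since $|v_1|\ge1/2$ and its sign is symmetric, (b) holds. Finally,
$$\frac{k-j}2\ge\frac d4-1-\sqrt{d/8}\ge\frac d4-\sqrt d\qquad(d\ge3).\qquad∎$$

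## D Proof of Theorem 3 and Corollary 1

### D.1 Probing a Functional

Define the Bellman residual of $w\in\mathbb R^d$ at $z$ by
$$g_z(w)=\phi(z)^\top w-r(z)-\gamma\,\mathbb E_{s'\sim P(\cdot\mid z)}\operatorname{val}\big(\phi(s',\cdot,\cdot)^\top w\big).$$
Then $g_z(\theta^\star)=0$, the function $g_z$ is 2-Lipschitz for $\|\cdot\|$, and
$$|\phi(z)^\top(w-w')|\le\gamma\|w-w'\|+|g_z(w)|+|g_z(w')|.\tag{5}$$

Let $\alpha>0$. Consider finitely many candidates of norm at most 3, among them a point $w^\circ$ with $\|w^\circ-\theta^\star\|\le\alpha/20$. To *probe* $x\in K$, do the following.

1. Choose a convex combination $x'$ of at most $d+1$ signed features such that $|(x-x')^\top u|\le\alpha\|u\|/15$ for all $u$. It exists by Carathéodory's theorem.
2. At each of the corresponding triples, estimate $g_z(w)$ within $\alpha/10$ for every candidate $w$.
3. Delete each candidate that has an estimate exceeding $\alpha/5$ in absolute value.

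Suppose the estimates are this accurate. Then $w^\circ$ is never deleted, because $|g_z(w^\circ)|\le\alpha/10$. Every survivor has $|g_z(w)|\le3\alpha/10$ at these triples. By (5) and the choice of $x'$,
$$x^\top(w-w')\le\gamma\|w-w'\|+\alpha\quad\text{for all survivors }w,w'.\tag{6}$$

With exact feedback, a probe costs at most $d+1$ queries. With sampled feedback, step 2 averages variables in $[-4,4]$. By Hoeffding's inequality, $C\alpha^{-2}\log(2N/\delta')$ samples per triple suffice for $N$ candidates and failure probability $\delta'$.

### D.2 Halving the Uncertainty

Suppose we know a ball of radius $R\le1$ that contains $\theta^\star$. Its points have norm at most 3. Use the parameters (1), so that
$$\frac{\eta R}{40\lambda}\le\rho_J\le\frac{\eta R}{40}.$$
Let $W_0$ be an $(\alpha/20)$-net of the ball with at most $(1+40R/\alpha)^d$ points. Then $\log|W_0|\le Cd\log(\lambda H)$, and $W_0$ contains a point $w^\circ$ as above. Let $q$ be the quantity in Lemma 4 for $W_0$, and put $T=\lceil q^{-1}\ln|W_0|\rceil+1$.

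**Stage 1: elimination.** Start with the active set $W=W_0$. While $W$ is nonempty, apply Lemma 4.

- In the first alternative, remove the points of the small ball from $W$ and store them as a *cluster*.
- Otherwise, probe the functional $x$ on $W$. By (6), the deleted points meet every separated pair.

Each step removes at least a fraction $q$ of $W$. The stage therefore ends within $T$ steps, with at most $T$ clusters. One of the clusters contains $w^\circ$.

**Stage 2: duels between clusters.** While two stored points satisfy $\|w-w'\|>R/4$, choose $x\in K$ with $x^\top(w-w')=\|w-w'\|$ and probe it on all stored points.

Clusters have diameter at most $2\rho_J$, so $w$ and $w'$ lie in different ones. If $u$ is the difference between any point of the first cluster and any point of the second, then $\|u-(w-w')\|\le4\rho_J$. Hence
$$x^\top u-\gamma\|u\|\ge\eta\|w-w'\|-8\rho_J>\eta R/20>\alpha .$$
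By (6), one of the two clusters is deleted entirely. The stage thus uses at most $T$ probes.

At the end, every survivor is within $R/4$ of $w^\circ$, and so within $R/2$ of $\theta^\star$. Any survivor can serve as the centre of the next ball.

### D.3 Proof of Theorem 3

Start from the ball $U$ and halve the radius until $R\le\epsilon/(4H)$. This takes $\lceil\log_2(4H/\epsilon)\rceil$ phases.

**The policy.** Let $\hat\theta$ be the final centre, and let $\pi(\cdot\mid s)$ be a maximin strategy for the matrix $\phi(s,\cdot,\cdot)^\top\hat\theta$. For every $s$ and $b$,
$$\sum_a\pi(a\mid s)\,Q^\star(s,a,b)\ge V^\star(s)-2R .$$
Against any opponent, this gives $\mathbb E[r_t+\gamma V^\star(s_{t+1})-V^\star(s_t)]\ge-2R$ at each time $t$. Summing with weights $\gamma^t$ yields $V^\pi\ge V^\star-2RH\ge V^\star-\epsilon/2$.

**Exact feedback.** Choose $\lambda$ by
$$\log_2\lambda=\Big\lceil\sqrt{\log_2(40H)/d}\,\Big\rceil .$$
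Then $d\log\lambda$ and $J$ are both $O(d+\sqrt{d\log H})$. It follows that $T\le2^{O(d+\sqrt{d\log H})}H^{d/4}$. Each phase queries at most $2(d+1)T$ triples. Absorbing factors polynomial in $d$ and $\log H$ into $\Gamma$ gives the first bound.

**Sampled feedback.** Divide $\delta$ equally among the queried triples, using the bound just obtained on their number. In a phase of radius $R$ we have $\alpha^{-2}\le6400\lambda^2H^4/R^2$. The sum of $R^{-2}$ over the phases is $O(H^2/\epsilon^2)$. This gives the second bound on the event that all estimates are accurate, which has probability at least $1-\delta$. Outside that event, the planner stops with an arbitrary policy if it exhausts its budget or runs out of candidates. ∎

### D.4 Proof of Corollary 1

An MDP is a game in which the minimizer has one action. Zanette (2021, Theorem 3 and the accompanying estimate for $d\ge5$) gives MDPs with at most $2d$ actions that satisfy Assumption 1. On them, a fixed query set needs size at least $\gamma\sqrt d\,(H/2)^{(d-1)/2}$ to reach suboptimality below $1/\sqrt d$ with probability above $1/2$. This is the lower bound on $n_{\rm batch}$.

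For the upper bound, Fact 3 gives $O_d(H^{(d-1)/2})$ points $x_i\in K$ such that $\max_ix_i^\top u\ge(1-\eta/2)\|u\|$ for all $u$. Probe all of them on an $(\alpha/20)$-net of $U$, now with $\alpha=\epsilon/(12H^2)$. The queried triples do not depend on the feedback. By (6), every survivor is within $2H\alpha$ of $w^\circ$, and hence within $\epsilon/(4H)$ of $\theta^\star$. The policy of Appendix D.3 is then $\epsilon/2$-optimal.

The bounds on $n_{\rm adaptive}$ follow from Theorems 1 and 3. ∎
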